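# Extending the Power Inverse Wishart Prior to a Prior for Covariance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the coordinates of a random vector are measurements along a curve, a prior for their covariance matrix ought to be the marginal of a prior for the covariance function. The inverse Wishart prior has this property because it is closed under marginalization. The power inverse Wishart prior with power $q>1$ is not closed in this way. We show that for $1\le q\le 2$ it can nevertheless be extended, in every dimension. It is exactly the distribution of a series $\sum_j a_jg_jg_j^\top$ with independent Gaussian vectors $g_j$ and random weights $a_j$ that decay like $j^{-1-1/q}$. More generally, every prior whose potential is an operator convex function of the precision matrix can be extended. For large powers we prove that no extension exists in any dimension $p\ge2$.

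## 1. Introduction

In shape analysis and functional data analysis the dimension of the data is chosen by the analyst, who decides how many points to record on each curve. Nielsen and Sporring (2012) introduced the power inverse Wishart prior for such data, and used it with power $q=2$ for bone outlines sampled at 50 points. The outlines could have been sampled at 500 points, and one may wish to predict them where they were not sampled. It is therefore natural to ask whether this prior is the marginal of a prior for the covariance of the whole outline.

For $q=1$ the answer is yes, since blocks of inverse Wishart matrices are inverse Wishart distributed (Dawid, 1981). This gives the inverse Wishart process (Shah et al., 2014), whose structure was determined by Assiotis (2019) in the complex case and by Assiotis and Najnudel (2021) in a setting that includes the real case. The other standard examples, such as the matrix $F$ distributions (Dawid, 1981) and the Hua–Pickrell measures (Borodin and Olshanski, 2001), also come from families that are closed under marginalization. We know of no earlier result for any $q>1$, and of no general sufficient condition in terms of the density.

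In section 2 we define extendibility and show that the power inverse Wishart family is not closed under marginalization. In section 3 we prove that operator convexity of the potential implies extendibility, which covers $1\le q\le2$. In section 4 we find the exact rate of decay of the weights in the extension. In section 5 we show that extendibility fails for large powers, and in section 6 we return to the outline data.

## 2. Extendible priors

The standard power inverse Wishart distribution has density proportional to
$$
|\Sigma|^{-(qm+p+1)/2}\exp\left(-\tfrac12\operatorname{tr}\Sigma^{-q}\right)\tag{1}
$$
on the positive definite $p\times p$ matrices. Nielsen and Sporring take $q$ to be an integer and $m\ge p$. We allow all real $q\ge1$ and $qm>p-1$. The inequality $x^q\ge x-1$ bounds (1) by a multiple of an inverse Wishart density, so (1) is integrable. The distribution with scale matrix $\Psi$ is that of $T\Sigma T^\top$, for any square $T$ with $TT^\top=\Psi$.

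The following notion goes back to Dawid (1978, 1981).

**Definition 1.** A distribution on the positive semi-definite $p\times p$ matrices is *extendible* if, for every $P>p$, it is the distribution of the leading block of a positive semi-definite $P\times P$ random matrix whose distribution is invariant under orthogonal conjugation.

Nothing is lost by taking $\Psi=I$. If $\tilde\Psi=\tilde T\tilde T^\top$ is a larger scale matrix with $\tilde T$ lower triangular, then the leading block of $\tilde T\tilde\Sigma\tilde T^\top$ is $T\Sigma T^\top$, where $T$ and $\Sigma$ are the leading blocks of $\tilde T$ and $\tilde\Sigma$. For $p=1$ every distribution is extendible, by a random multiple of the identity.

We first rule out the obvious candidate for an extension.

**Theorem 1.** *Let $\Sigma$ have density (1) with $q>1$, and let $1\le k<p$. Then the leading $k\times k$ block $\Sigma_{11}$ is not power inverse Wishart distributed for any choice of parameters.*

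*Proof.* Put $X=\Sigma^{-1}$ and $B=\Sigma_{11}^{-1}=X_{11}-X_{12}X_{22}^{-1}X_{21}$. Then $X=(B\oplus0)+X_0$, where $X_0$ is positive semi-definite and depends only on $(X_{12},X_{22})$. With $\alpha=(qm-p-1)/2>-1$, the density of $(B,X_{12},X_{22})$ is proportional to
$$
|B|^\alpha\,|X_{22}|^\alpha\exp\left(-\tfrac12\operatorname{tr}\big((B\oplus0)+X_0\big)^q\right).\tag{2}
$$
Let $H(B)$ be the integral of the last two factors over $(X_{12},X_{22})$. Since $\operatorname{tr}X_0^q\ge\operatorname{tr}X_0-p$, a Gaussian integral followed by a Wishart integral shows that $H(0)<\infty$.

For positive semi-definite matrices and $q\ge1$ we have $\operatorname{tr}(A+A')^q\ge\operatorname{tr}A^q+\operatorname{tr}A'^q$ (McCarthy, 1967). Hence the integrand of $H(B)\exp(\frac12\operatorname{tr}B^q)$ is dominated by that of $H(0)$, and $H$ is continuous. By convexity,
$$
\operatorname{tr}\big((bI\oplus0)+X_0\big)^q\ge kb^q+qb^{q-1}\operatorname{tr}(X_{12}X_{22}^{-1}X_{21}),
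$$
so dominated convergence gives $H(bI)e^{kb^q/2}\to0$ as $b\to\infty$. On the set where $\operatorname{tr}X_0^q\le1$, the left side of this inequality is at most $(k^{1/q}b+1)^q$. Therefore $\log H(bI)\sim-kb^q/2$.

If $\Sigma_{11}$ were power inverse Wishart distributed, we would have $H(bI)=c\,b^{\alpha'}\exp(-c'b^{q'})$. Letting $b\to0$ gives $\alpha'=0$, and letting $b\to\infty$ gives $q'=q$ and $c'=k/2$. Then $H(bI)e^{kb^q/2}$ is a positive constant, a contradiction. ∎

Let $\Omega$ be the set of sequences $(s,a_1,a_2,\dots)$ with $a_1\ge a_2\ge\dots\ge0$ and $\gamma:=s-\sum_ja_j\ge0$, with the topology of coordinatewise convergence. By a *Gaussian mixture* we mean the distribution of
$$
\Sigma=\gamma I+\sum_{j\ge1}a_jg_jg_j^\top,\tag{3}
$$
where $(s,a)$ is a random element of $\Omega$, and the $g_j$ are standard normal vectors in $\mathbb R^p$, independent of each other and of $(s,a)$. We call the distribution of $(s,a)$ a *mixing distribution*.

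The next result is not new. It is a simple case of the theory of Pickrell (1991) and Olshanski and Vershik (1996), and we include a proof of the form we need.

**Theorem 2.** *If Gaussian mixtures converge weakly to a distribution $\pi$, then a subsequence of their mixing distributions converges weakly to a mixing distribution for $\pi$. A distribution is extendible if and only if it is a Gaussian mixture.*

*Proof.* Since $a_j\le s/j$, convergence in $\Omega$ implies convergence of $a$ in $\ell^2$. Writing (3) as $sI+\sum_ja_j(g_jg_j^\top-I)$, we see that the conditional distribution of $\Sigma$ depends continuously on $(s,a)$.

Given $(s,a)$, a diagonal element of $\Sigma$ has mean $s$ and variance at most $2s^2$. By the Paley–Zygmund inequality it is at least $s/2$ with probability at least $1/12$. Tightness of $\Sigma$ therefore implies tightness of $s$. The sets $\{s\le M\}$ are compact, and the first claim follows.

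A Gaussian mixture is extended by taking the $g_j$ in $\mathbb R^P$. Conversely, let $A$ be the diagonal matrix of eigenvalues of a $P\times P$ extension of $\pi$. Let $G$ be an independent $P\times p$ standard normal matrix, and put $W=G^\top G/P$. By orthogonal invariance, $W^{-1/2}(G^\top AG/P)W^{-1/2}$ has distribution $\pi$. As $P\to\infty$ we have $W\to I$ in probability, so the Gaussian mixtures $G^\top AG/P$ converge to $\pi$. ∎

## 3. Operator convex potentials

For a function $V$ on $(0,\infty)$, let $\pi_V$ be the distribution with density proportional to
$$
|\Sigma|^{-(p+1)/2}\exp\left(-\tfrac12\operatorname{tr}V(\Sigma^{-1})\right).\tag{4}
$$
We call $V$ the *potential*, and say that it is *proper* if (4) is integrable. The potential of (1) is
$$
V(x)=x^q-qm\log x.\tag{5}
$$

We begin with potentials of the special form
$$
U(x)=L\log(x+C)+\sum_{k=0}^r\frac{\varepsilon_k}{x+c_k},\tag{6}
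$$
where $L>p$ is an integer, $\varepsilon_k>0$, and $0=c_0<c_1<\dots<c_r<c_{r+1}=C$. For these the mixing distribution can be written down.

Let $G_0,\dots,G_r$ be independent $L\times L$ standard normal matrices. Put $Z_{r+1}=0$, and for $k=r,\dots,0$ put
$$
Z_k=\left(Z_{k+1}^{1/2}+\sqrt{c_{k+1}-c_k}\,G_k\right)\left(Z_{k+1}^{1/2}+\sqrt{c_{k+1}-c_k}\,G_k\right)^\top+\varepsilon_kI.
$$
For a positive semi-definite $L\times L$ matrix $\Lambda$, write $\Lambda_c=\Lambda(I+c\Lambda)^{-1}$. If $y\sim N(\mu,cI)$, then
$$
E\exp(-\tfrac12y^\top\Lambda y)=|I+c\Lambda|^{-1/2}\exp(-\tfrac12\mu^\top\Lambda_c\mu).
$$
We apply this to each of the $L$ columns. Since $(\Lambda_c)_{c'}=\Lambda_{c+c'}$, we obtain
$$
E\left[e^{-\frac12\operatorname{tr}\Lambda_{c_k}Z_k}\,\middle|\,Z_{k+1}\right]
=e^{-\frac12\varepsilon_k\operatorname{tr}\Lambda_{c_k}}\left(\frac{|I+c_k\Lambda|}{|I+c_{k+1}\Lambda|}\right)^{L/2}e^{-\frac12\operatorname{tr}\Lambda_{c_{k+1}}Z_{k+1}}.
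$$
The determinants telescope, so $Z=Z_0$ satisfies
$$
Ee^{-\frac12\operatorname{tr}\Lambda Z}=|h(\Lambda)|,\qquad
h(\lambda)=(1+C\lambda)^{-L/2}\exp\left(-\frac12\sum_{k=0}^r\frac{\varepsilon_k\lambda}{1+c_k\lambda}\right).\tag{7}
$$
Note that
$$
h(0)=1,\qquad\lambda^{L/2}h(\lambda)=e^{-U(1/\lambda)/2}.\tag{8}
$$

Let $\mathsf P$ be the distribution of $Z$, and let $Y$ range over the $L\times p$ matrices. Give the pair $(Z,Y)$ the joint distribution proportional to
$$
\exp\left(-\tfrac12\operatorname{tr}Y^\top ZY\right)\mathsf P(dZ)\,dY.\tag{9}
$$
This measure is finite because $Z\ge\varepsilon_0I$. We compute the distribution of $\Sigma=Y^\top Y$ in two ways.

Given $Z$, the columns of $Y$ are independent $N(0,Z^{-1})$. Hence $\Sigma$ has the form (3), with $\gamma=0$ and with the eigenvalues of $Z^{-1}$ as weights.

On the other hand, (7) and $h(0)=1$ show that the marginal density of $Y$ is proportional to $|h(YY^\top)|=|h(\Sigma)|$. The image of $dY$ under $Y\mapsto Y^\top Y$ is a multiple of $|\Sigma|^{(L-p-1)/2}d\Sigma$ (Anderson, 2003, Lemma 13.3.1). By (8), $\Sigma$ has distribution $\pi_U$.

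Thus $\pi_U$ is a Gaussian mixture, and it remains to see which potentials are limits of (6).

A function $V$ is *operator convex* if $A\mapsto V(A)$ is convex, in the positive semi-definite order, on positive definite matrices of every size. Examples are $-\log x$ and $x^q$ for $1\le q\le2$ (Bhatia, 1997, Chapter V). Such a function is smooth, and for each $x_0>0$ there is a finite measure $\nu$ on $[0,\infty]$ such that
$$
V(x)=V(x_0)+V'(x_0)(x-x_0)+\int_{[0,\infty]}(x-x_0)^2\,\frac{x_0+c}{x+c}\,\nu(dc),\tag{10}
$$
where the fraction equals 1 at $c=\infty$ (Lesniewski and Ruskai, 1999; Hiai, 2018).

**Theorem 3.** *If $V$ is proper and operator convex, then $\pi_V$ is extendible. In particular, the power inverse Wishart distribution is extendible for $1\le q\le2$, for every $p$ and every $m$ with $qm>p-1$.*

*Proof.* If $V$ were non-increasing, (4) would be bounded below on $\{\Sigma\le I\}$ by a multiple of $|\Sigma|^{-(p+1)/2}$, which is not integrable there. Hence we may choose $x_0$ in (10) with $\beta=V'(x_0)>0$.

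We take three limits. In each of them the potentials converge pointwise and are bounded below by one fixed proper potential. The distributions then converge by dominated convergence, and Theorem 2 applies.

(i) Fix $\tau>0$, put $C=L/\tau$ in (6), and let $L\to\infty$. Up to an additive constant, the first term of (6) is $L\log(1+\tau x/L)$, which increases to $\tau x$. Hence
$$
\tau x+\sum_{k=0}^r\frac{\varepsilon_k}{x+c_k}\tag{11}
$$
is the potential of a Gaussian mixture.

(ii) Choose finitely supported measures $\nu_i$ on $(0,\infty)$ that converge weakly to $\nu$ on $[0,\infty]$. Define $V_i$ by using $\nu_i$ in (10). Then $V_i\to V$ pointwise. Since
$$
\frac{(x-x_0)^2}{x+c}=x-2x_0-c+\frac{(x_0+c)^2}{x+c},
$$
the function $V_i(x)+\varepsilon/x$ has the form (11), up to a constant, for every $\varepsilon>0$. It is bounded below by the proper potential $V(x_0)+\beta(x-x_0)+\varepsilon/x$. Hence $V(x)+\varepsilon/x$ is the potential of a Gaussian mixture.

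(iii) Let $\varepsilon\downarrow0$, using $V$ itself as the lower bound. ∎

*Remark.* The case $q=2$, $2m=p+1$ says that the inverse of a matrix from the Gaussian orthogonal ensemble, conditioned to be positive definite, has the form (3). The theorem also covers the entropy potential $x\log x-m\log x$ with $m\ge p$.

*Remark.* The steps defining $Z$ are transitions of the Wishart process of Bru (1991), with multiples of the identity added in between. Complex random matrices with a Laplace transform of the product form (7) are studied as Pólya ensembles (Förster et al., 2021). The passage from $Y$ to $Y^\top Y$ follows Fyodorov's (2002) method for negative moments of characteristic polynomials. The use of non-central Wishart matrices was suggested by the critical kernel of Kuijlaars et al. (2011), in which the exponential of an inverse square occurs.

## 4. Asymptotic results

In (1) the power controls how unlikely small eigenvalues are. In the extension it controls how fast the weights decay.

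**Theorem 4.** *Let $1\le q\le2$ and $qm>p-1$, and put $\rho=q/(q+1)$. Then (1) has a mixing distribution under which, almost surely, $\gamma=0$ and*
$$
\lim_{j\to\infty}j^{1+1/q}a_j=q^{1/q}\left(\frac{\sin\pi\rho}{\pi\rho}\right)^{1+1/q}.\tag{12}
$$

*Proof.* For $t>0$ define
$$
D(t)=t\gamma+\sum_j\frac{ta_j}{1+ta_j}=ts-\sum_j\frac{t^2a_j^2}{1+ta_j}.
$$
The first expression shows that $D$ increases with $t$. The second shows that $D(t)$ is continuous on $\Omega$. For a potential $V$, let $\xi_t$ be a positive random variable with density proportional to
$$
\xi^{-1}\exp\left(-\tfrac12V(1/\xi)-\tfrac12t\xi\right).
$$
We claim that the mixing distributions constructed in section 3 satisfy
$$
\|D(t)-d\|_2\le\|t\xi_t-d\|_2+p\qquad\text{for all }t>0,\ d\in\mathbb R,\tag{13}
$$
where $\|\cdot\|_2$ is the $L^2$ norm.

First consider a potential of the form (6). Under (9) we have $D(t)=F(Z)$, where $F(Z)=\operatorname{tr}\,t(tI+Z)^{-1}$. Introduce a second pair $(\tilde Z,y)$, with $y\in\mathbb R^L$ and distribution proportional to
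$$
\exp\left(-\tfrac12y^\top(\tilde Z+tI)y\right)\mathsf P(d\tilde Z)\,dy.
$$
By (7) and (8), $y^\top y$ is distributed as $\xi_t$. Also $E[t\,y^\top y\mid\tilde Z]=F(\tilde Z)$. Jensen's inequality gives
$$
\|F(\tilde Z)-d\|_2\le\|t\xi_t-d\|_2.\tag{14}
$$

To compare $Z$ with $\tilde Z$, choose an $L\times(L-p)$ matrix $Q$, measurably in $Y$, with orthonormal columns and $Q^\top Y=0$. For positive semi-definite $\Lambda$ of size $L-p$, (7) gives
$$
E\left[e^{-\frac12\operatorname{tr}\Lambda Q^\top ZQ}\,\middle|\,Y\right]=\frac{|h(YY^\top+Q\Lambda Q^\top)|}{|h(YY^\top)|}=|h(\Lambda)|.
$$
The same calculation applies to $\tilde Q^\top\tilde Z\tilde Q$, where $\tilde Q$ has $L-p$ orthonormal columns orthogonal to $y$. These two compressions therefore have the same distribution.

The function $z\mapsto t/(t+z)$ is decreasing with values in $[0,1]$. By Cauchy's interlacing theorem, $0\le F(Z)-F(Q^\top ZQ)\le p$, and likewise for $\tilde Z$. So $F(Z)$ and $F(\tilde Z)$ can be coupled to differ by at most $p$, and (13) follows from (14).

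The inequality is preserved by the three limits in the proof of Theorem 3. Its left side is lower semicontinuous under weak convergence of the mixing distribution. Its right side converges by dominated convergence, because in each limit the potentials have a common lower bound $c\log(1+x)-c'$ with $c>0$. This proves the claim.

Now let $V$ be given by (5), and put $d_t=q^{1/(q+1)}t^\rho$. The variable $z=t\xi_t/d_t$ has density proportional to
$$
z^{-qm/2-1}\exp\left(-\frac{d_t}2\left(z+\frac{z^{-q}}q\right)\right).
$$
The convex function $z+z^{-q}/q$ has a non-degenerate minimum at 1. Laplace's method gives $E(z-1)^2=O(1/d_t)$ as $t\to\infty$, and then (13) gives
$$
E\left(D(t)/d_t-1\right)^2=O(t^{-\rho}).
$$
This is summable along $t_k=k^{2/\rho}$. Since $D$ is increasing and $t_{k+1}/t_k\to1$, it follows that $D(t)/d_t\to1$ almost surely.

As $D(t)\ge t\gamma$ and $\rho<1$, we get $\gamma=0$. Thus $D(t)/t$ is the Stieltjes transform of the counting function $A(x)=\#\{j:a_j\ge1/x\}$. Karamata's Tauberian theorem (Bingham et al., 1987, Theorem 1.7.4) states that, for non-decreasing $A$ and $0<\rho<1$,
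$$
\int_0^\infty\frac{dA(x)}{t+x}\sim c\,t^{\rho-1}\quad\text{implies}\quad A(x)\sim c\,\frac{\sin\pi\rho}{\pi\rho}\,x^\rho.
$$
Taking $c=q^{1/(q+1)}$ and inverting $A$ gives (12). ∎

The limit does not depend on $p$ or $m$. For $q=1$ we recover the inverse Wishart rate $a_j\sim4/(\pi j)^2$. For $q=2$ we get $a_j\sim c\,j^{-3/2}$ with $c=\sqrt2\,(3\sqrt3/4\pi)^{3/2}\approx0.376$.

## 5. Large powers

We now show that Theorem 3 cannot hold for all powers. As in the asymptotic results of Nielsen and Sporring, we keep $m/p$ bounded.

**Theorem 5.** *For every $\kappa\ge1$ there is a $q_0$, depending only on $\kappa$, such that (1) is not extendible whenever $q\ge q_0$, $p\ge2$ and $p\le m\le\kappa p$.*

We need two preliminaries. The first is Loewner's theorem (Bhatia, 1997, Chapter V). For a continuously differentiable function $u$ on an open interval $J$, the following are equivalent:

- $u$ is operator monotone, that is, $A\le B$ implies $u(A)\le u(B)$ for symmetric matrices with spectra in $J$.
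- The divided difference $u[s,t]=(u(s)-u(t))/(s-t)$ is a positive semi-definite kernel on $J$.
- $u$ extends holomorphically to $J\cup(\mathbb C\setminus\mathbb R)$, with $\operatorname{Im}u\ge0$ in the upper half-plane.

For $J=(0,\infty)$ such a function has the representation
$$
u(t)=u(1)+\beta(t-1)+\int_{[0,\infty)}\left(\frac1{1+c}-\frac1{t+c}\right)\nu(dc),\tag{15}
$$
with $\beta\ge0$ and $\int(1+c)^{-2}\nu(dc)<\infty$. Pointwise limits of operator monotone functions are operator monotone.

The second preliminary is a necessary condition for extendibility. Let $p\ge2$, and suppose that an extendible distribution has density proportional to $|w(\Sigma)|$, where $w$ is positive and continuous on $(0,\infty)$ and $w(0+)=0$. Then
$$
K_w(u,v)=\int_{-\sqrt{uv}}^{\sqrt{uv}}\left|\,w\begin{pmatrix}u&b\\b&v\end{pmatrix}\right|db\tag{16}
$$
is a positive semi-definite kernel on $(0,\infty)$.

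This follows from the usual argument that exchangeable variables are non-negatively correlated. In a $P\times P$ extension, let $B$ be the leading block of size $p-2$, and put $\zeta_i=(\Sigma_{1i},\dots,\Sigma_{p-2,i},\Sigma_{ii})$ for $i\ge p-1$. The $\zeta_i$ are exchangeable jointly with $B$. Expanding $E\big(\sum_i\phi(B,\zeta_i)\big)^2\ge0$ and letting $P\to\infty$ gives
$$
E\,\phi(B,\zeta_{p-1})\phi(B,\zeta_p)\ge0
$$
for all bounded $\phi$. The density of $(B,\zeta_{p-1},\zeta_p)$ is continuous. At $B=I$, $\zeta_{p-1}=(0,u)$, $\zeta_p=(0,v)$ it is a constant multiple of $K_w(u,v)$. Letting $\phi$ concentrate near finitely many such points proves the claim.

*Proof of Theorem 5.* Suppose there is a sequence of extendible distributions (1) with $q\to\infty$, $p\ge2$ and $p\le m\le\kappa p$. We suppress the index of the sequence, and write
$$
\eta=\frac{qm+p+1}2,\qquad w(\lambda)=\lambda^{-\eta}e^{-\lambda^{-q}/2}.
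$$
After passing to a subsequence, either $p$ is bounded, or $p\to\infty$ and $m/p\to\theta\in[1,\kappa]$.

*Bounded dimension.* Here $\eta=O(q)$. Fix real $y,y'$, and put $u=1+y/q$, $v=1+y'/q$ and $b=z/q$ in (16). With $Y=\begin{pmatrix}y&z\\z&y'\end{pmatrix}$ we get
$$
q(uv)^\eta K_w(u,v)=\int_{|z|<q\sqrt{uv}}\left(1-\frac{z^2}{q^2uv}\right)^{-\eta}\exp\left(-\tfrac12\operatorname{tr}(I+Y/q)^{-q}\right)dz.
$$
Put $\ell=-q\log(1-|b|/\sqrt{uv})$, so that $\ell\ge|z|/\sqrt{uv}$. The smallest eigenvalue of $I+Y/q$ is at most $\max(u,v)e^{-\ell/q}$. The integrand is therefore at most
$$
\exp\left(\frac\eta q\,\ell-\frac12e^{\ell-\max(y,y')}\right)\le\text{const}\cdot e^{-\ell}.
$$
By dominated convergence, these positive semi-definite kernels converge to
$$
K(y,y')=\int_{\mathbb R}\exp\left(-\tfrac12\operatorname{tr}e^{-Y}\right)dz.\tag{17}
$$
In Appendix A we show that $K$ is not positive semi-definite. This is a contradiction.

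*Growing dimension.* We condition on most of the matrix, deduce that an explicit function must be operator monotone, and then show that it is not.

Fix $r\ge2$, and partition $\Sigma$ so that $\Sigma_{22}$ is $r\times r$. Put $N=(p-2r)/2$ and $\sigma=(2N)^{-1/q}$. In (3) the blocks $\Sigma_{11}$ and $\Sigma_{22}$ are independent given $(s,a)$. So $\Sigma_{22}$ remains a Gaussian mixture when $\Sigma_{11}$ is conditioned to lie in a ball around $\sigma I$. As the ball shrinks, these distributions converge, by the domination established for (2). By Theorem 2, the distribution of $\Sigma_{22}$ given $\Sigma_{11}=\sigma I$ is a Gaussian mixture.

Given $\Sigma_{11}=\sigma I$, the density depends on $\Sigma_{12}$ only through $\Sigma_{21}\Sigma_{12}$. We may therefore replace $q\Sigma_{12}/\sigma$ by an $r\times r$ matrix $R$ with the same Gram matrix, which introduces the Jacobian factor $|R^\top R|^N$. Put
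$$
M=q(\Sigma_{22}/\sigma-I),\qquad Y=\begin{pmatrix}0&R\\R^\top&M\end{pmatrix}.
$$
Apart from $p-2r$ copies of $\sigma$, the eigenvalues of $\Sigma$ are those of $\sigma(I+Y/q)$. Moreover $|R^\top R|$ is the absolute value of $\det Y$. Hence $(R,M)$ has density proportional to $\exp(-N\operatorname{tr}W_q(Y))$, where
$$
W_q(y)=(1+y/q)^{-q}+\frac\eta N\log(1+y/q)-\log|y|
$$
for $y>-q$, and $W_q(y)=\infty$ otherwise. For positive $t_1,\dots,t_r$ put
$$
\mathcal I(t_1,\dots,t_r)=\int\exp\left(-N\operatorname{tr}W_q(Y)-N\sum_it_iM_{ii}\right)dR\,dM.
$$
The diagonal elements of a Gaussian mixture are conditionally independent and identically distributed. Therefore
$$
\mathcal I(t_1,\dots,t_r)=\int\prod_{i=1}^rf(t_i)\,\mu(df),\tag{18}
$$
where $\mu$ is a finite measure on functions of the form $f(t)=e^{\beta t}\prod_j(1+b_jt)^{-1/2}$, with $\beta$ real and $b_j\ge0$ summable. For every such $f$, the function $\log f$ is convex and has an operator monotone derivative on $(0,\infty)$.

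Next we estimate $\mathcal I$. Let $W(y)=e^{-y}+\theta y-\log|y|$, and define
$$
\varphi(t)=\min_{y<0}\,(W(y)+ty)+\min_{y>0}\,(W(y)+ty).
$$
Since $\eta/(qN)\to\theta$, the difference $W_q-W$ tends to 0 uniformly on bounded sets. For fixed $t>0$ we also have $W_q(y)+ty\ge c|y|-c'$ along the sequence, with $c>0$. This is clear for $y>0$, and for $y<0$ it follows by substituting $\ell=-q\log(1+y/q)\ge|y|$.

For non-singular $R$, the matrix $Y$ has $r$ positive and $r$ negative eigenvalues, and $\operatorname{tr}Y=\operatorname{tr}M$. This gives the first of the two bounds
$$
\mathcal I(t,\dots,t)\le e^{-Nr\varphi(t)+o(N)},\qquad
\mathcal I(t_1,\dots,t_r)\ge e^{-N\sum_i\varphi(t_i)-o(N)}.\tag{19}
$$
For the second, take $R$ and $M$ diagonal, so that $Y$ splits into $r$ blocks of size two. Choose the $i$th block to have as its eigenvalues the two minimizers in $\varphi(t_i)$, which is possible because they have opposite signs. Then integrate over small neighbourhoods of this point.

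Put $F_i=f(t_i)e^{N\varphi(t_i)}$. By (18) and (19),
$$
\int F_i^r\,d\mu\le e^{o(N)},\qquad\int F_1\cdots F_r\,d\mu\ge e^{-o(N)}.
$$
By Hölder's inequality, the set where $F_i<e^{-\varepsilon N}F_j$ contributes at most $e^{-\varepsilon N+o(N)}$ to the second integral. So for large $N$ there is an $f$ for which the numbers $N^{-1}\log f(t_i)+\varphi(t_i)$ all lie within $\varepsilon$ of each other.

Here $r$, the $t_i$ and $\varepsilon$ are arbitrary. Thus $-\varphi$ is the limit, on the positive rationals, of functions $N^{-1}\log f+\text{const}$. These functions are convex and $\varphi$ is smooth, so their derivatives converge as well. Hence $-\varphi'$ is operator monotone on $(0,\infty)$.

For $t>0$, let $y_-(t)<0<y_+(t)$ be the two real solutions of
$$
ye^{-y}+1=ty.\tag{20}
$$
The function $e^{-y}+1/y$ has negative derivative, and maps $(-\infty,0)$ onto $\mathbb R$ and $(0,\infty)$ onto itself. So $y_+$ is real analytic on $(0,\infty)$, and $y_-$ extends analytically to all of $\mathbb R$.

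Since $\varphi'(t)=y_-(\theta+t)+y_+(\theta+t)$, the function $u=-(y_-+y_+)$ is operator monotone on $(\theta,\infty)$. By the identity theorem, its holomorphic extension continues $u$ along all of $(0,\infty)$. Hence $u$ is operator monotone on $(0,\infty)$, and (15) applies. It follows from (15) that $tu(t)$ has a limit as $t\to0$ in the sector $|\arg t|\le3\pi/4$. Along the positive axis, (20) shows that this limit is $-1$.

Near zero in the sector, $y=-u-y_-$ therefore satisfies $ty\to1$, and it satisfies (20) by analytic continuation. So $ye^{-y}\to0$. But on the ray $\arg t=3\pi/4$ we have $y\sim1/t$ and $\operatorname{Re}y\to-\infty$, so $|ye^{-y}|\to\infty$. This contradiction completes the proof. ∎

The proof gives no numerical value for $q_0$. An explicit bound is available for a slightly stronger property. When the empirical covariance matrix is a multiple of the identity, the posterior under (1) has a potential of the form
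$$
x^q+\tau x-qm\log x,\qquad\tau\ge0,\tag{21}
$$
with an updated value of $m$. For $1\le q\le2$, Theorem 3 shows that all these distributions are extendible.

**Theorem 6.** *Let $q>3$, $p\ge2$ and $qm>p-1$. Then the distribution with potential (21) is not extendible when $\tau$ is sufficiently large.*

*Proof.* Multiplying $\Sigma$ by $\tau^{1/(q-1)}$ does not affect extendibility. It gives a density proportional to $|w(\Sigma)|$, with $\eta$ as before and
$$
w(\lambda)=\lambda^{-\eta}e^{-NW(\lambda)},\qquad W(\lambda)=\lambda^{-q}+\lambda^{-1},\qquad N=\tfrac12\tau^{q/(q-1)}.
$$
For the $2\times2$ matrix in (16), the trace of $W$ is an even convex function of $b$, equal to $W(u)+W(v)+W'[u,v]\,b^2+O(b^4)$. By Laplace's method,
$$
\sqrt{N/\pi}\;\frac{K_w(u,v)}{w(u)w(v)}\longrightarrow W'[u,v]^{-1/2}\qquad(N\to\infty).
$$
Suppose the distribution is extendible for arbitrarily large $\tau$. Then this limit is a positive semi-definite kernel, and so is its square by the Schur product theorem.

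Let $x(t)$ be the positive solution of
$$
qx^{q+1}+x^2=t.\tag{22}
$$
If $s=-W'(u)$ and $t=-W'(v)$, then $x[s,t]=1/(uv\,W'[u,v])$. By Loewner's theorem, $x$ extends to the upper half-plane with $\operatorname{Im}x>0$, and (22) holds there with the principal power.

By the implicit function theorem, $x(t)=t^{1/2}\Phi(t^{(q-1)/2})$ for small $|t|$, where $\Phi$ is a power series with real coefficients. Put $\omega=\pi/(q-1)$. Since $q>3$, the ray $t=re^{2i\omega}$ lies in the upper half-plane, and $t^{(q-1)/2}$ is real on it. Hence $z(r)=e^{-i\omega}x(re^{2i\omega})$ is real for small $r$, and so for all $r>0$ by analyticity. It is positive because $\operatorname{Im}x>0$.

Now (22) reads $z^2-qz^{q+1}=r$. The left side is bounded above for $z>0$, so this fails for large $r$. ∎

## 6. Application to outline data

Let $\psi$ be the covariance function of a centred Gaussian process with continuous paths on a compact metric space. Let $g_1,g_2,\dots$ be independent copies of this process, and let the weights $a_j$ be as in Theorem 4 and independent of the $g_j$. Put
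$$
\mathcal K(s,t)=\sum_{j\ge1}a_j\,g_j(s)g_j(t).\tag{23}
$$
The series converges uniformly almost surely, since $\sum_ja_j<\infty$ and $E\sup_tg_1(t)^2<\infty$. Thus $\mathcal K$ is a random continuous covariance function.

Take any $p$ points for which $\Psi=(\psi(t_i,t_k))$ is non-singular. Then $(\mathcal K(t_i,t_k))$ has exactly the power inverse Wishart distribution with parameters $(\Psi,m,q)$. The same random function serves for all such choices of $p$ points. The distribution of the weights may depend on $p$.

For the intercondylar notch data, Nielsen and Sporring use $q=2$ and $m=p=96$. Their scale matrix consists of two AR(1) blocks, one for each coordinate of the outline. This is the covariance matrix of two independent Ornstein–Uhlenbeck processes at equidistant points.

Their prior is therefore the marginal of (23), where each $g_j$ is such a pair of processes and the weights decay like $j^{-3/2}$. Adopting (23) changes neither the posterior nor the maximum a posteriori estimate at the recorded points. It supplies a consistent posterior for the covariance at every other point of the outline.

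## 7. Conclusion

The power inverse Wishart family is not closed under marginalization. Even so, for $1\le q\le2$ each of its members is the marginal of a prior for covariance functions, with weights decaying like $j^{-1-1/q}$. This range includes both powers used in the simulations and the data analysis of Nielsen and Sporring. The reason is operator convexity, which is sufficient for extendibility for any potential.

The classification is not complete. Extendibility fails for $q\ge q_0$, uniformly in the dimension when $m/p$ is bounded, but we have not decided it for $2<q<q_0$. For the stronger property that all the distributions (21) are extendible, only $2<q\le3$ is open, which among integer powers leaves $q=3$. We also do not know whether the mixing distribution is unique when $p\ge2$.

## Appendix A. The limiting kernel

We show that the kernel (17) is not positive semi-definite. The function $G(y)=\exp(-e^{-y}/2)$ is the distribution function of a random variable $\zeta$ with $Ee^{-t\zeta}=M(t):=2^t\Gamma(1+t)$. If $\lambda_-\le\lambda_+$ are the eigenvalues of $Y$, then
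$$
\exp\left(-\tfrac12\operatorname{tr}e^{-Y}\right)=G(\lambda_-)G(\lambda_+)=P(\zeta I\le Y)-R(Y),
$$
where $R(Y)=G(\lambda_-)(1-G(\lambda_+))$. From $G(y)\le2e^y$ and $1-G(y)\le e^{-y}/2$ we get $0<R(Y)\le2e^{-\|Y\|}$, with $\|Y\|$ the operator norm.

The integral of $e^{-sy-ty'}$ over the positive semi-definite matrices $Y$ is $\frac\pi2(st)^{-3/2}$. For small $s,t>0$ we therefore have the absolutely convergent integral
$$
\hat K(s,t)=\iint e^{-sy-ty'}K(y,y')\,dy\,dy'=\frac\pi2(st)^{-3/2}M(s+t)-\hat R(s,t),
$$
where $\hat R(s,t)\to\int R(Y)\,dY>0$ as $s,t\to0$.

The kernel $K$ is continuous by dominated convergence, since $\lambda_-\le(y+y')/2-|z|$. If it were positive semi-definite, then $\hat K$ would be too. Take $(c_1,c_2,c_3)=(1,-2,1)$ and consider
$$
\sum_{i,j=1}^3c_ic_j(ij)^{3/2}\hat K(i\varepsilon,j\varepsilon).
$$
The terms involving $M$ equal $\frac\pi2\varepsilon^{-3}$ times a fourth difference of $M$ with step $\varepsilon$, so their total is $O(\varepsilon)$. As $\varepsilon\to0$, the sum therefore tends to
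$$
-\left(1-2^{5/2}+3^{3/2}\right)^2\int R(Y)\,dY<0.
$$
Hence $K$ is not positive semi-definite.
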